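# An LPN barrier for single-copy Clifford learning of noisy stabilizer states

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr showed that a solver for learning parity with noise (LPN) lets single-copy measurements identify a noisy stabilizer state far below the fidelity threshold of Bittel, Eisert, Gong, Mele and Schatzki. We prove a converse for learners that measure each copy in an adaptively chosen stabilizer basis.

In every fixed odd prime dimension $p$, such a learner can recover a depolarized $n$-qudit stabilizer state of visibility $c$ in time $\mathrm{poly}(n,1/c)$ if and only if LPN over $\mathbb F_p$ is solvable in time polynomial in its dimension and inverse bias. For qubits the same equivalence holds for the unsigned stabilizer group when each basis has an unknown readout offset. With ideal qubit readout, hardness follows from LPN with quadratic key-dependent labels, or from a subexponentially secure form of circular-secure homomorphic encryption.

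Joint measurements on two or three copies take polynomial time. Under these assumptions they therefore save superpolynomial time on a task whose single-copy sample complexity is polynomial. Under low-noise versions of the LPN assumptions, nonadaptive polynomial-time Clifford learners fail at every constant $c<1$. The new step plants many undetectable neighbours of a known target and derives from them a recursion that limits the learner's progress. Adaptive learning at constant visibility and non-Clifford measurements remain open.

**Keywords.** stabilizer states; single-copy measurements; learning parity with noise; quantum memory; average-case hardness.
**2020 Mathematics Subject Classification.** 81P68, 68Q32, 68Q17.

## 1 Models and main results

A hardness reduction usually hides its secret in the object to be learned. Here it would then have to answer measurements in every stabilizer basis without knowing the state. Our reduction knows the state and uses LPN samples to plant decoys beside it. No learner can approach the target while the decoys are present, so a successful learner detects their absence.

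Bittel et al. [2] learn a qubit stabilizer state from adaptive single-copy Clifford measurements in polynomial time when its fidelity exceeds $\sqrt{2/3}$. They ask whether single copies can match two-copy methods at lower fidelity. Schubr [1] reaches visibility $2^{-(\log n)^\gamma}$, $\gamma<1$, for white noise and more general diagonal noise. He calls an LPN solver and spends time $2^{O(n/\log\log n)}$, whereas Bell sampling handles the same inputs in polynomial time. We ask whether a better choice of bases could dispense with the solver.

Fix a prime $p$, on which constants may depend. Put $\mathbb F=\mathbb F_p$, and let $V=\mathbb F^{2n}$, with symplectic form $[\cdot,\cdot]$, label the Weyl operators $W_v$. The input consists of independent copies of

$$\rho=c\,|\psi\rangle\langle\psi|+(1-c)\,I/p^n, \tag{1}$$

where $c$ is a supplied rational and $\psi$ is an unknown stabilizer state. The task is to output its Lagrangian $S\le V$. With ideal readout, the most frequent outcome in the eigenbasis of $S$ then identifies $\psi$.

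Following [1], a state has *positive spectrum with floor $\mu$* if it is diagonal in that eigenbasis and $f(v)=\mathrm{Tr}(\rho G_v)$ is real and at least $\mu$ for all $v\in S$. Here $G_v$ is the multiple of $W_v$ that fixes $\psi$. The state (1) has floor $c$.

A *single-copy Clifford learner* is a classical randomized algorithm. For each copy it names a Lagrangian $L$, which may depend on everything seen so far, and receives the outcome of measuring $\{W_v:v\in L\}$. We treat three settings.

- **(O)** The prime $p$ is odd. Feed-forward within a copy is also allowed: each generator of $L$ may be named after the eigenvalues of the previous ones are known.
- **(B)** $p=2$, and every basis $L$ has an unknown offset that is added to all its outcomes. Offsets are uniform, independent between bases, and fixed during the run.
- **(Q)** $p=2$, with ideal readout.

Offsets cancel in the difference of two outcomes from one basis. They therefore do not affect the basis updates of [2].

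The oracle $\mathrm{LPN}_p(\ell,\beta)$ has a uniform secret $s\in\mathbb F^\ell$. It returns $(a,y)$ with $a$ uniform, where $y=a\cdot s$ with probability $\beta$ and $y$ is uniform otherwise. In *quadratic LPN*, $p=2$, each query supplies a polynomial $q$ of degree at most two, and the correct label is $a\cdot s+q(s)$.

Let $\mathrm{Adv}(\ell,\beta,\tau)$ be the largest advantage with which a circuit of size $\tau$ distinguishes the oracle from one returning uniform pairs. It refers to ordinary LPN in settings (O) and (B), and to quadratic LPN in setting (Q). Unmarked logarithms have base two.

**Theorem 1.1** (Equivalence with LPN)**.** *In settings (O) and (B) the following are equivalent, with success probability $2/3$ throughout.*

*(a) The secret of $\mathrm{LPN}_p(\ell,\beta)$ can be found in time $\mathrm{poly}(\ell,1/\beta)$.*

*(b) A single-copy Clifford learner finds $S$ from (1) in time $\mathrm{poly}(n,1/c)$.*

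*(c) A single-copy Clifford learner finds $S$ from every positive-spectrum input with supplied floor $\mu$ in time $\mathrm{poly}(n,1/\mu)$.*

*In setting (Q), (a) implies (c), (c) implies (b), and (b) implies that the secret of quadratic LPN can be found in time $\mathrm{poly}(\ell,1/\beta)$.*

The hard direction comes from a quantitative bound.

**Theorem 1.2** (Adaptive lower bound)**.** *In any of the three settings, let $K$ be an integer with $6\le K\le n$, and let $c\le p^{-5K}$. For uniformly random $\psi$, a single-copy Clifford learner running in time $T$ finds $S$ from (1) with probability at most*

$$T\,p^{-(K-1)(K-2)/2}+\tau\Big(\mathrm{Adv}\big(\lfloor n/2\rfloor,\,p^{-3K},\,\tau\big)+e^{-n/11}\Big),\qquad \tau=(nTp^K)^{O(1)}. \tag{2}$$

**Corollary 1.3** (Separation in running time)**.** *Let $c=2^{-\lfloor(\log n)^\gamma\rfloor}$ with $1/2<\gamma\le1$. Then $S$ can be found from polynomially many single-copy Clifford measurements. It can be found in polynomial time by Clifford measurements on three copies at once, and on two if $p=2$ or $p\equiv1\pmod4$. On the other hand, fix any constant $\beta\in(0,1)$.*

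*(i) If $\mathrm{Adv}(\ell,\beta,\mathrm{poly}(\ell))$ is negligible, every polynomial-time single-copy Clifford learner has negligible success probability on a random target.*

*(ii) If $\mathrm{Adv}(\ell,\beta,2^{\ell^\delta})\le2^{-\ell^\delta}$ for some $\delta>0$ and all large $\ell$, such a learner needs time $(1/c)^{\Omega(\log(1/c))}$ for constant success probability.*

For $1/2<\gamma<1$ these inputs are covered by [1, Theorem 1.1]. Unless quadratic LPN is easy at every constant bias, no choice of bases makes that theorem polynomial-time, however many copies are allowed.

Without adaptivity the barrier extends to nearly pure inputs.

**Theorem 1.4** (Nonadaptive lower bound)**.** *In any of the three settings, fix $0<\delta<\delta'<1$ and suppose that $\mathrm{Adv}(\ell,1-\ell^{-\delta'},\mathrm{poly}(\ell))$ is negligible. If $c\le1-n^{-\delta}$, a polynomial-time single-copy Clifford learner that chooses all its bases in advance finds $S$, for uniformly random $\psi$, with probability at most $1/(p+1)+o(1)$.*

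Under this assumption, the adaptivity of the tolerant learner in [2] is needed for its running time, and not only for its copy count.

Quadratic LPN is an interactive assumption and is less studied than LPN. Hypothesis 7.1 gives a noninteractive alternative. It asks for a circular-secure, lattice-type fully homomorphic encryption scheme with sanitized ciphertexts and subexponential security.

**Theorem 1.5** (Ideal qubits)**.** *Under Hypothesis 7.1, statement (b) of Theorem 1.1 is false in setting (Q).*

### 1.1 Relationship to earlier work

The implication from (a) to (c) is Schubr's idea [1]. Lemma 2.3 restates it for every prime, without his copy-saving filter. Our contribution is the converse.

Gollakota and Liang [3] prove LPN-hardness when two-outcome measurements are drawn from a distribution that the learner does not control. Chen, Gong, Haferkamp and Quek [4] give low-degree evidence for the hardness of single-copy learning with restricted adaptivity. Separations in sample complexity between learners with and without quantum memory are well known [5]. Here the learner chooses its bases with unrestricted adaptivity, and the separation concerns time alone. The multi-copy upper bound is Bell sampling [6] and its qudit form [7]. Stabilizer bootstrapping [8] treats arbitrary qubit inputs.

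The proof uses the phase-space description of odd-dimensional stabilizer measurements [9] and the normal form of qubit stabilizer states [10]. Passing undetectably from a subspace to a smaller one under cover of noise is in the spirit of Dodis, Kalai and Lovett [11]. The random embedding in Lemma 4.1 follows Pietrzak's subspace LWE [12]. Affine key-dependent labels are known not to weaken LPN [13]; we know no such result for quadratic labels. The rounding in Section 7 is a randomized relative of the share-wise rounding in [14].

## 2 Measurement laws and algorithmic inputs

We treat biased coins and uniform Clifford sampling as exact. Truncating them costs exponentially small error at polynomial overhead. *Thinning* an LPN oracle means replacing each label by a uniform one with a prescribed probability. It lowers the bias at will.

The *level* of an isotropic subspace $D$ is $\mathrm{lev}(D)=\dim(D\cap S)$. Outcomes on $D$ form an affine space over the dual $D^*$. A maximally mixed copy gives a uniform outcome. A copy of $\psi$ gives an outcome that is uniform subject to the correct eigenvalues on $D\cap S$. Since $S=S^\perp$, this *clean law* is the law of

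$$o_D+[h,\cdot]\big|_D,\qquad h\text{ uniform in }S, \tag{3}$$

where the *reference* $o_D$ is any possible clean outcome. For a uniformly random target we choose references as follows.

In (O), normalize $v\mapsto W_v$ to be a homomorphism on isotropic subspaces. Draw $S$ and $z\in V^*$ independently and uniformly. Let $\psi$ have eigenvalue exponents $z|_S$, and put $o_D=z|_D$. One $h$ then serves a whole copy, even under feed-forward.

In (B), absorb the offsets into the references. The $o_L$ are then uniform and independent of each other and of $S$. They can be sampled on first use.

In (Q), write $\psi=U|0^n\rangle$ with $U$ a uniform Clifford. Let $o_L$ label a vector $\phi_L$ of the basis $L$ that is not orthogonal to $\psi$. By [10],

$$U^\dagger\phi_L\ \propto\ \sum_{y\in F}i^{\nu(y)}(-1)^{q_L(y)}|y\rangle. \tag{4}$$

Here $F\le\mathbb F_2^n$ is a linear subspace, $\nu$ is a linear form with values read in $\{0,1\}$, and $q_L$ is a polynomial on $\mathbb F_2^n$ of degree at most two with $q_L(0)=0$. These data are computable in polynomial time.

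Set $q_L=0$ in (O) and (B). In every setting fix an identification of $S$ with $\mathbb F^n$. In (Q), let $h$ correspond to $UZ^hU^\dagger$.

Of the $\prod_{j\le n}(p^j+1)$ Lagrangians, exactly $\binom nk_p\,p^{(n-k)(n-k+1)/2}$ have level $k$. Hence, if either $L$ or $S$ is uniform,

$$\Pr[\mathrm{lev}(L)=1]\ge\frac1{ep},\qquad \Pr[\mathrm{lev}(L)=k]\le4p^{-k(k+1)/2}. \tag{5}$$

For a positive-spectrum input, $|\mathrm{Tr}(\rho W_v)|$ is at least $\mu$ on $S$ and is zero elsewhere. A candidate $v$ can thus be *validated*, with exponentially small error, by $O(n/\mu^2)$ measurements in one basis containing it. Offsets do not change this magnitude.

**Proposition 2.1** (Joint measurements [6, 7])**.** *From (1), Clifford measurements on three copies at once find $S$ in time $\mathrm{poly}(n,1/c)$. Two copies suffice if $-1$ is a square in $\mathbb F$.*

*Proof.* Choose $a,b\in\mathbb F$ with $1+a^2+b^2=0$, taking $b=0$ when possible. The operators $W_v\otimes W_{av}\otimes W_{bv}$, $v\in V$, commute. By (3), their joint outcome on clean copies is a fixed reference plus $[h_1+ah_2+bh_3,\cdot]$, with the $h_i$ uniform in $S$. All copies in two such measurements are clean with probability at least $c^6$. The difference of the outcomes then reveals a uniform element of $S$. Validate $O(n/c^6)$ differences and take the span of those that pass. □

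**Proposition 2.2** (Search from decision [15, 16])**.** *Given a distinguisher of size $\tau$ and advantage $\epsilon$ for ordinary or quadratic LPN, every secret can be recovered with probability $0.99$ in time $\mathrm{poly}(\ell,\tau,1/\epsilon)$.*

*Proof.* To test whether $s_j=g$, replace each sample by $(a+\xi e_j,\,y+\xi g)$ with a fresh uniform $\xi\in\mathbb F$. This preserves the oracle if the guess is right and makes it uniform otherwise. Next add $a\cdot r$ to the labels and translate query polynomials by $r$, where $r$ is uniform and fixed for one run. The secret becomes uniform. Repeated runs of the distinguisher now decide the test. □

**Lemma 2.3** (Learning from a solver, after [1])**.** *Statement (a) implies statement (c) in all three settings.*

*Proof.* Choose a uniform Lagrangian $L$ and a uniform basis of it. By (5), $L\cap S$ is a line with probability at least $1/(ep)$, and this line is uniform in $S$. Given the line, with probability at least $1/2$ it has a generator with coordinates $(-s,1)$. In that case $s$ is uniform.

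Take two outcomes $x,x'$ in $L$ and a uniform $\xi\in\mathbb F\setminus\{0\}$. The Fourier coefficients of the law of $\xi(x-x')$ vanish off the line. At its nonzero points they all equal

$$\beta_*=\frac1{p-1}\sum_{0\ne v\in L\cap S}f(v)^2\ \ge\ \mu^2.$$

Thus $\xi(x-x')$ is a sample of $\mathrm{LPN}_p(n-1,\beta_*)$ with secret $s$.

Suppose the solver uses $N$ samples at bias $\mu^2$. Run it, with its time capped, after thinning with each probability $j/(10N)$, $0\le j\le10N$. One of these inputs is within total variation $1/10$ of the correct law, so that run succeeds with probability at least $1/2$. Validate all answers.

Each line of $S$ is returned with at least $1/(4ep)$ times its uniform probability. A proper subspace contains at most half of the lines, so $O(n)$ repetitions span $S$ with high probability. □

Using exhaustive search as the solver shows that $\mathrm{poly}(n,1/\mu)$ copies always suffice.

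## 3 A hidden neighbour of the target

A *source* receives a polynomial $q$ and returns a vector $h\in\mathbb F^n\cong S$. To *answer a copy from a source*, send it $q_L$ and use the returned $h$ in (3). The *uniform source* returns a uniform $h$ and gives the clean law.

For $u\ne0$, the *$u$-source* returns $h$ uniform subject to $u\cdot h=q(u)$. Put $H_u=\{h\in S:u\cdot h=0\}$. Exactly $p+1$ Lagrangians contain $H_u$, one for each line of the plane $H_u^\perp/H_u$.

In the *neighbour experiment* the target is uniform, and $u\ne0$ is uniform and independent of it. Each copy is answered from the $u$-source with probability $c$, and uniformly otherwise. These answers need not come from a quantum state. The learner's *view* consists of its coins and the answers it has received.

**Lemma 3.1** (Symmetry)**.** *In the neighbour experiment, conditional on $H_u$ and the view at any step, $S$ is uniform among the $p+1$ Lagrangians containing $H_u$.*

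*Proof.* In (O) and (B), the pair $H_u<S$ is uniform among all such pairs. The $u$-source returns a uniform element of $H_u$, and the references are independent of the pair. The law of the view therefore depends on the pair only through $H_u$.

In (Q), define the Hermitian operator

$$A_u=|0\rangle\langle0|+\tfrac{1+i}2|u\rangle\langle0|+\tfrac{1-i}2|0\rangle\langle u|.$$

The $|F|$ distinct vectors $\varphi_h=Z^hU^\dagger\phi_L$ are all the vectors of the rotated basis that are not orthogonal to $|0\rangle$. On the other basis vectors $A_u$ has expectation zero. Since $\mathrm{Re}[(1+i)i^{-\nu}]=1$ for $\nu\in\{0,1\}$, equation (4) gives

$$\langle\varphi_h|A_u|\varphi_h\rangle=\frac{1+\mathbf 1_F(u)\,(-1)^{u\cdot h+q_L(u)}}{|F|}.$$

This is the outcome law produced by the $u$-source. Indeed, if $u\in F$ the constraint selects half of the outcomes, and if $u\notin F$ the restriction of $h$ to $F$ remains uniform. The law of the view thus depends only on $UA_uU^\dagger$. The range of this operator also determines $H_u$.

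A CNOT circuit taking $u$ to $e_1$ transforms $A_u$ into $\frac12(I+X+Y+Z)\otimes|0^{n-1}\rangle\langle0^{n-1}|$. The one-qubit Clifford $X\mapsto Y\mapsto Z\mapsto X$ fixes this operator. Hence some Clifford $C_u$ fixes $A_u$ and cyclically permutes the three Lagrangians containing the stabilizer labels of its range. The map $U\mapsto UC_u$ preserves the law of $U$ and the operator $UA_uU^\dagger$, and it cycles the three possible values of $S$. □

**Lemma 3.2** (One exceptional neighbour)**.** *Let $H$ be isotropic of dimension $n-1$ and let $L$ be Lagrangian. Exactly one Lagrangian $S'\supset H$ satisfies $L\cap S'\not\subseteq H$.*

*Proof.* We have $\dim(L\cap H^\perp)=2n-\dim(L+H)=\dim(L\cap H)+1$. So the image of $L\cap H^\perp$ in $H^\perp/H$ is a line. The condition says that $S'/H$ is this line. □

An LPN oracle can imitate the $u$-source only on a $\beta$ fraction of calls. On the remaining calls it acts as the uniform source, which produces surplus clean answers. We take this surplus out of the white noise.

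Whenever the learner requests an outcome, call the span of the labels named so far on the current copy a *probe*. In (B) and (Q) it is the whole Lagrangian. Fix an integer $B\ge1$. A view is *low* if every probe answered in it has level at most $B$.

For $r\in\mathbb F^B$, define a rule $\mathcal R_r$ that answers a copy one generator at a time. Suppose a generator raises the level of the current span from $j-1$ to $j\le B$. Pick $w_j\in S$ in the new span but not in the old one, and choose the answer so that the outcome $x$ satisfies $(x-o)(w_j)=r_j$, where $o$ is the reference. Answer every other generator uniformly. Put

$$\theta=c+(1-c)p^{-B},\qquad \beta=c/\theta. \tag{6}$$

The *simulator* draws a uniform target and its references. With probability $\theta$ it answers a copy from a given source. Otherwise it uses $\mathcal R_r$ with a fresh uniform $r\ne0$. It takes polynomial time per copy.

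**Lemma 3.3** (Exact simulation at low level)**.** *Condition on the target and its references.*

*(i) With the uniform source, each low view has the same probability as on input (1).*

*(ii) Fix $u\neq0$, and let each call go to the $u$-source with probability $\beta$ and to the uniform source otherwise. Then each low view has the same probability as in the neighbour experiment with this $u$.*

*Proof.* If $r$ is uniform in all of $\mathbb F^B$, every answer of $\mathcal R_r$ is uniform given the earlier ones. The rule $\mathcal R_0$ follows the clean law while the level is at most $B$. On such probes, therefore,

$$\text{uniform law}=p^{-B}\,(\text{clean law})+(1-p^{-B})\,\mathbb E_{r\ne0}\,\mathcal R_r.$$

Multiply by $1-c$. The weights on the right become $\theta-c$ and $1-\theta$. In both cases the simulator has exactly these two components, together with a third of weight $c=\theta\beta$. The third is the uniform source in (i) and the $u$-source in (ii). Copies are treated independently, so multiplying over copies proves both claims. □

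## 4 Many neighbours and the level recursion

An adaptive learner can try to raise the level beyond $B$, as the learner of [2] does at high fidelity. One neighbour cannot prevent this. We now plant many at once.

Let $u_1,\dots,u_m\in\mathbb F^n$ be independent and uniform. For $A\subseteq[m]$ define a source $\mathcal H_A$ as follows. On each call, every $i\in A$ is *active* independently with probability $\beta$. The source returns $h$ uniform subject to $u_i\cdot h=q(u_i)$ for all active $i$. If there is no solution, it returns a uniform $h$. Thus $\mathcal H_\emptyset$ is the uniform source, and $\mathcal H_{\{i\}}$ is the source in Lemma 3.3(ii) when $u_i\ne0$.

**Lemma 4.1** (Undetectable planting)**.** *Suppose $\beta m\le n/(4p)$, and put $\ell=\lfloor n/2\rfloor$. Consider a test of size $\tau_0$ that receives $(u_i)_{i\in A}$ and makes at most $T$ source calls. It distinguishes $\mathcal H_A$ from $\mathcal H_{[m]}$ with advantage at most*

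$$\Delta=m\Big(\mathrm{Adv}(\ell,\beta,\tau_1)+2pT\,e^{-n/11}\Big),\qquad \tau_1=\tau_0+(nmT)^{O(1)}. \tag{7}$$

*Proof.* Add the missing indices one at a time. It suffices to compare $\mathcal H_{A'}$ with $\mathcal H_{A'\cup\{j\}}$, where $A\subseteq A'$ and $j\notin A'$.

The reduction draws $(u_i)_{i\in A'}$ and a uniform matrix $R\in\mathbb F^{(\ell+1)\times n}$. For the oracle's secret $s$, define implicitly $u_j=R^{\mathsf T}(-s,1)$. This vector is uniform and independent of the other $u_i$.

On a call with polynomial $q$, the reduction obtains a sample $(a,y)$. In (Q) it supplies the polynomial $s\mapsto q(R^{\mathsf T}(-s,1))$, which has degree at most two. In (O) and (B), $q=0$ and an ordinary sample is used. It draws an active set $J\subseteq A'$ and returns a uniform solution of

$$Rh=(a,y),\qquad u_i\cdot h=q(u_i)\quad(i\in J).$$

Suppose the rows of $R$ and the vectors $(u_i)_{i\in J}$ are linearly independent. If $(a,y)$ is uniform, then $h$ is uniform subject to the constraints from $J$. If the sample is correctly labelled, $h$ is uniform subject to these and the one further constraint

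$$u_j\cdot h=y-a\cdot s=q(u_j).$$

The LPN oracle therefore produces $\mathcal H_{A'\cup\{j\}}$, and the uniform oracle produces $\mathcal H_{A'}$.

The active sets can be drawn in advance, independently of all the vectors. Any $d$ uniform vectors are dependent with probability at most $p^{d-n}$. So independence fails on a given call with probability at most

$$p^{\ell+1-n}\,\mathbb E\,p^{|J|}\le p^{1-n/2}e^{(p-1)\beta m}\le p\,2^{-n/2}e^{n/4}\le p\,e^{-n/11}.$$

Charge this for $T$ calls under each of the two oracles, and sum over at most $m$ indices. □

**Lemma 4.2** (Spread)**.** *Let $m=4np^{2K+1}$. Except with probability $\zeta=e^{-n}$, the following holds for every $k\le K$. On any subspace of $\mathbb F^n$ of dimension at least $k$, at most a fraction $2p^{-k}$ of the forms $u_i$ vanish.*

*Proof.* Let $g(v)=m^{-1}\sum_i\cos(2\pi\,u_i\cdot v/p)$. For $v\ne0$, Hoeffding's inequality gives $\Pr[g(v)>p^{-K}]\le e^{-mp^{-2K}/2}=e^{-2np}$. A union bound over $v$ costs at most $e^{-n}$. The fraction of forms vanishing on a subspace $E$ equals $|E|^{-1}\sum_{v\in E}g(v)$, which is then at most $|E|^{-1}+p^{-K}$. □

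Fix a learner running in time $T$, and let $D_1,D_2,\dots$ be its probes. Count its output, which we may take to be a Lagrangian, as a final unanswered probe. Extend each $D_t$ to a Lagrangian $L_t$ by a fixed efficient rule that does not involve $S$. Let $\mathcal E_t(k,M)$ be the event that probe $t$ exists and

$$\mathrm{lev}(L_t)\ge k,\qquad \mathrm{lev}(D_j)\le M\quad\text{for all }j<t.$$

Write $\Pr_A$ for probability when the simulator uses $\mathcal H_A$, and put $P_t(k,M)=\Pr_{[m]}[\mathcal E_t(k,M)]$. In (7), take $\tau_0=(nBT)^{O(1)}$ large enough to run the learner and the simulator and to evaluate the events below.

**Lemma 4.3** (Level recursion)**.** *Assume the hypotheses of Lemmas 4.1 and 4.2. For $1\le k<K$ and $M<B$,*

$$P_t(k+1,M)\le p^{1-k}\,P_t(k,M+1)+4(\Delta+\zeta). \tag{8}$$

*Proof.* Let $O_i$ be the event that $u_i$ vanishes on $L_t\cap S$. We first show that

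$$\Pr_{\{i\}}\big[\mathcal E_t(k+1,M)\wedge\neg O_i\big]\le\frac1p\,\Pr_{\{i\}}\big[\mathcal E_t(k,M+1)\wedge O_i\big]. \tag{9}$$

If $u_i=0$, the event on the left is empty. Condition on $u_i\ne0$ and put $H=H_{u_i}$. Both events are decided before probe $t$ is answered, and on both the view until then is low. By Lemma 3.3(ii), we may evaluate them in the neighbour experiment.

Let $\mathcal G$ be the event that probe $t$ exists, $\dim(L_t\cap H)\ge k$, and $\dim(D_j\cap H)\le M$ for all $j<t$. Since $H$ has codimension one in $S$,

$$\mathcal E_t(k+1,M)\subseteq\mathcal G\subseteq\mathcal E_t(k,M+1).$$

Both $\mathcal G$ and $L_t$ are determined by $H$ and the view. Given these, $S$ is uniform among $p+1$ Lagrangians by Lemma 3.1. By Lemma 3.2, $O_i$ fails for exactly one of them. Thus $\Pr[\mathcal G\wedge\neg O_i]=p^{-1}\Pr[\mathcal G\wedge O_i]$, and (9) follows.

The simulator knows $S$, so a test that receives $u_i$ can evaluate both events in (9). By Lemma 4.1, (9) also holds under $\Pr_{[m]}$ with additive error $2\Delta$. All $m$ inequalities now concern one experiment, and we average them over $i$.

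Suppose the conclusion of Lemma 4.2 holds. On $\mathcal E_t(k+1,M)$, the event $O_i$ fails for a fraction at least $1-2p^{-k-1}\ge1/2$ of the indices. On $\mathcal E_t(k,M+1)$, it holds for a fraction at most $2p^{-k}$. The lemma covers every subspace, so it does not matter that $L_t$ depends on the $u_i$. Therefore

$$\tfrac12P_t(k+1,M)-\zeta\le\tfrac1p\big(2p^{-k}P_t(k,M+1)+\zeta\big)+2\Delta.$$

Since $4\le p^2$, this gives (8). □

## 5 Parameters and the error ledger

*Proof of Theorem 1.2.* Take $B=2K$ and $m=4np^{2K+1}$. In (6) we have $\theta\ge p^{-2K}$, so $\beta\le cp^{2K}\le p^{-3K}$. Since $K\ge6$,

$$\beta m\le4np^{1-K}\le n/(4p).$$

Thus Lemma 4.3 applies. Use it with $(k,M)=(K-1,K),(K-2,K+1),\dots,(1,2K-2)$. Every factor $p^{1-k}$ is at most one, so

$$P_t(K,K)\le p^{-(K-1)(K-2)/2}+4K(\Delta+\zeta).$$

By Lemma 3.3(i), the probability of $\mathcal E_t(K,K)$ on the real input equals its probability under $\Pr_\emptyset$. By Lemma 4.1, that is at most $P_t(K,K)+\Delta$.

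A correct output has level $n\ge K$. A successful run therefore contains a first probe of level at least $K$, and $\mathcal E_t(K,K)$ holds at its index. Summing over $t\le T$ bounds the success probability by

$$T\,p^{-(K-1)(K-2)/2}+5KT(\Delta+\zeta).$$

Substitute (7). By thinning, the bias $\beta$ in $\mathrm{Adv}$ may be replaced by $p^{-3K}$. This gives (2). □

*Proof of Theorem 1.1.* Lemma 2.3 gives (a)$\Rightarrow$(c), and (b) is a special case of (c).

Assume (b), with running time at most $(n/c)^C$. Given an LPN oracle of dimension $\ell$ and bias $\beta_0$, set

$$n=2\ell,\qquad K=\lceil\log_p(n/\beta_0)\rceil,\qquad c=p^{-5K}.$$

Then $T\le p^{6CK}$ and $\tau=p^{O(K)}=\mathrm{poly}(\ell,1/\beta_0)$.

There is a constant $\kappa\in(0,1)$ such that, for large $n$ and $K\le\kappa n$, the terms of (2) not involving $\mathrm{Adv}$ sum to at most $1/3$. The proof of (2) uses an explicit list of polynomially many distinguishers, indexed by the probe, the event and the hybrid step. One of them must have advantage at least $1/(3\tau)$ at bias $p^{-3K}\le\beta_0$. We find one with at least half that advantage by testing the list on oracles that we generate ourselves. Thinning and Proposition 2.2 then recover the secret.

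If $n$ is bounded or $K>\kappa n$, exhaustive search already takes time $\mathrm{poly}(\ell,1/\beta_0)$. The oracle used is ordinary LPN in (O) and (B), and quadratic LPN in (Q). □

*Proof of Corollary 1.3.* The upper bounds were proved in Section 2. Take $K=\lfloor\frac15\log_p(1/c)\rfloor$. Then $p^K\le n$, the bias $p^{-3K}$ is eventually below the given constant, and

$$p^{-(K-1)(K-2)/2}=2^{-\Theta((\log n)^{2\gamma})}.$$

As $2\gamma>1$, the bound (2) is negligible for polynomial $T$ under assumption (i). Under (ii), it tends to zero for $T=2^{\epsilon(\log n)^{2\gamma}}$ with a small constant $\epsilon>0$, because $\tau$ is then quasipolynomial. □

## 6 Nonadaptive learners at high fidelity

When all bases are chosen in advance, their levels are small for a counting reason. One neighbour then suffices.

*Proof of Theorem 1.4.* Take $B=\lceil(\log n)^{2/3}\rceil$ and $m=1$. By (5) and a union bound, all of the polynomially many bases have level at most $B$, except with probability $o(1)$. From (6),

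$$1-\beta\ge(1-c)p^{-B}\ge n^{-\delta-o(1)}\ge\lfloor n/2\rfloor^{-\delta'}$$

for large $n$. Hence Lemma 4.1 applies with negligible $\Delta$.

Let $\mathcal F$ be the event that the final view is low and the output is $S$. By Lemma 3.3(i), its real probability is $\Pr_\emptyset[\mathcal F]$, which is at most $\Pr_{\{1\}}[\mathcal F]+\Delta$. Given $u_1\ne0$, Lemma 3.3(ii) lets us evaluate $\mathcal F$ in the neighbour experiment. There its probability is at most $1/(p+1)$ by Lemma 3.1. Finally, $\Pr[u_1=0]=p^{-n}$. □

## 7 A noninteractive assumption for qubits

**Hypothesis 7.1.** For each $\lambda$, a key generator outputs a secret $s\in\mathbb Z_Q^\lambda$, where $3\le Q\le\mathrm{poly}(\lambda)$, and a public evaluation key of polynomial size. With probability $1-o(1)$ over the keys, there are ciphertext distributions $C_0,C_1$ on $\mathbb Z_Q\times\mathbb Z_Q^\lambda$ with two properties.

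1. Every $(\alpha_0,\alpha)$ in the support of $C_b$ has $(\alpha_0+\alpha\cdot s)/Q$ within $1/8$ of $b/2$ modulo one.
2. From the evaluation key and any Boolean circuit $\Gamma$ on the bits of $s$, one can sample $C_{\Gamma(s)}$ in time $\mathrm{poly}(\lambda,|\Gamma|)$, up to total variation $|\Gamma|2^{-\lambda}$.

Moreover, no algorithm running in time $2^{O(\sqrt{\lambda\log\lambda})}$ recovers $s$ from the evaluation key with probability $1/2$ for all large $\lambda$.

The intended candidate is bootstrapped LWE encryption with polynomial modulus [17], with an encryption of its own key published and with sanitized outputs [18].

*Proof of Theorem 1.5.* We build a quadratic LPN oracle from the evaluation key. Split $s$ into $w=\lceil\sqrt{\lambda\log Q}\,\rceil$ nearly equal blocks $s^{(j)}$. Let $\Phi\in\mathbb F_2^\ell$ have one coordinate $(j,\sigma)$ for each block $j$ and each possible value $\sigma$ of that block, equal to one exactly when $s^{(j)}=\sigma$. Both $\ell$ and $2^w$ are $2^{O(\sqrt{\lambda\log\lambda})}$.

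A ciphertext $(\alpha_0,\alpha)$ is *rounded* as follows. Draw $r_1,\dots,r_w\in\mathbb Z_Q$ uniformly subject to $\sum_jr_j=\alpha_0$. Then draw independent bits $g_{j,\sigma}$ with

$$\mathbb E(-1)^{g_{j,\sigma}}=\cos\frac{2\pi(\alpha^{(j)}\cdot\sigma+r_j)}Q.$$

Given the $r_j$, the mean of $(-1)^{g\cdot\Phi}$ is a product of $w$ cosines. Expand it into exponentials. Since $Q\ge3$, averaging over the $r_j$ removes every term whose $w$ signs are not all equal. Hence

$$\mathbb E(-1)^{g\cdot\Phi}=2^{1-w}\cos\frac{2\pi(\alpha_0+\alpha\cdot s)}Q. \tag{10}$$

To answer a query $q$, draw uniform $a\in\mathbb F_2^\ell$ and $y\in\mathbb F_2$. The bit $b=y+a\cdot\Phi+q(\Phi)$ is computed from $s$ by a circuit of size $\mathrm{poly}(\ell)$. Sample $C_b$, round it to $g$, and return $(a+g,y)$.

Suppose first that $C_b$ is sampled exactly. The bit $b$ is uniform and independent of $a$, and the law of $g$ depends only on $b$. So $a+g$ is uniform and independent of $(b,g)$, and

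$$y=(a+g)\cdot\Phi+q(\Phi)+(b+g\cdot\Phi).$$

By (10) and property 1, the last term has a bias $\beta_*\ge2^{1-w}\cos(\pi/4)\ge2^{-w}$ that does not depend on $q$. This is a quadratic LPN oracle with secret $\Phi$.

If (b) held in setting (Q), the proof of Theorem 1.1 would give a solver at bias $2^{-w}$ that works for every secret in time $\mathrm{poly}(\ell,2^w)$. Handle the unknown $\beta_*$ by the thinning grid of Lemma 2.3, repeat, and check candidates on fresh samples. This finds $\Phi$, and hence $s$, with probability $1-o(1)$ in time $2^{O(\sqrt{\lambda\log\lambda})}$. The accumulated sampling error from property 2 is $o(1)$. This contradicts the hypothesis. □

## 8 Scope and open cases

The lower bounds concern stabilizer measurements with classical memory between copies. Non-Clifford measurements are not covered, and feed-forward within a copy is covered only for odd $p$.

For qubits with ideal readout we do not obtain hardness from ordinary LPN. The obstacle is the quadratic phase in (4), which a planted neighbour must reproduce to have consistent signs across bases.

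The adaptive bound is superpolynomial only when $\log(1/c)=\omega(\sqrt{\log n})$. It leaves open polynomial-time learning at every constant visibility. It also does not exclude a single-copy learner with the running time $\mathrm{poly}(n)(1/c)^{O(\log(1/c))}$ that bootstrapping [8] achieves on arbitrary inputs. Under the assumption of Corollary 1.3(ii), it shows that single-copy Clifford learners incur a cost of that form already on white noise, where joint measurements need only polynomial time.
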